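# Uniformly Fast Generators for Multivariate Densities Given by Exp-Log Formulas and Their Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract** A generator for a parametric family of distributions is uniformly fast if its expected running time, set-up included, is bounded over all parameter values. We show that such a generator exists, in every fixed dimension, for every family whose density is a fixed formula in arithmetic operations, exp, log, case distinctions and analytic functions on compact boxes. The same holds for densities obtained from such nonnegative formulas by sums, products, quotients and integrals. No concavity or unimodality is assumed. Time is counted in unit-cost real arithmetic with exp, log and finitely many fixed analytic functions on compact boxes. These functions and the time bound depend on the family. The generator is an exact rejection algorithm that evaluates none of the integrals. For prescribed $\varepsilon>0$, its hat exceeds the density by a factor of at most $1+\varepsilon$, at every point and for every parameter. The main step proves that the functions definable in $\mathbb R_{\mathrm{an},\exp}$ are closed under integration of nonnegative functions up to such a factor. Examples include the truncated Generalized Hyperbolic family and the Fisher–Bingham family in fixed dimension.

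**Key words:** non-uniform random variate generation, varying parameter case, uniformly fast generator, transformed density rejection, o-minimal structure

## 1 Introduction

Many exact generators for non-uniform distributions rest on acceptance-rejection. One finds a *hat* function $h\ge f$, draws $X$ with density proportional to $h$, and keeps it with probability $f(X)/h(X)$. The expected number of rounds, called the rejection constant, is the ratio of the integrals of $h$ and $f$. In Gibbs sampling the density changes from one call to the next, so the time spent on constructing the hat counts as well. A generator for a family $f(\theta,\cdot)$ is *uniformly fast* if its total expected time is bounded in $\theta$, see [6].

Such generators are usually found one family at a time. Examples are the Generalized Inverse Gaussian distribution [7, 17], the Pearson IV distribution [9] and the von Mises–Fisher distribution [23]. General results assume a shape. Devroye [5] treats normalized log-concave densities with known mode. Gilks and Wild [15] build hats from tangents of the log-density, and Hörmann [16] replaces the logarithm by power transformations $T_c$.

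Botts et al. [1] admit inflection points of the transformed density. Hörmann and Leydold [18] show that the log-density, its derivative and a partition that separates the inflection points are enough. Their algorithm handles cumbersome univariate densities and their truncations. They point out, however, that its set-up makes it less attractive when the parameters vary. Evaluations alone cannot remove this cost. Even for strongly log-concave densities with known mode, the number of evaluations needed is unbounded [2].

In this paper we show that a *formula* for the density does remove it, in every fixed dimension. Consider any family given by a fixed expression in arithmetic operations, exp, log, case distinctions and analytic functions on compact boxes. Sums, products, quotients and integrals of such nonnegative expressions are also allowed. Then the family has an exact, uniformly fast generator whose rejection constant is as close to 1 as we wish. We work in unit-cost real arithmetic and allow the generator finitely many fixed analytic functions on compact boxes, chosen for the family. The result is an existence theorem, and its constants depend on the family and the dimension. We know of no earlier result of this generality for multivariate families without a shape assumption.

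The obstacle in several variables is marginalization. To sample coordinate by coordinate one has to integrate, and integrals of formulas are not formulas. Exact closure theorems are known for globally subanalytic functions and their logarithms [3, 4]. They exclude exponentials of unbounded functions, and for the class considered here exact closure is false [13]. We prove that closure holds up to a factor $1+\varepsilon$, uniformly in all remaining variables. This is exactly what rejection needs.

The proof starts from the partition of the domain by local concavity that underlies transformed density rejection. This gives an approximate primitive of $f$ except where $f$ is nearly $T_{-1}$-linear. There we take $\log f$ as a new variable, as in the vertical density representation [26], and repeat. Each repetition reveals a slower scale of growth, and a fixed formula can contain only boundedly many scales.

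For a single germ at infinity, asymptotic integration and the counting of growth scales are classical, see Rosenlicht [25] and, in the o-minimal setting, Lion et al. [22]. The new point is a version that holds on the whole line and uniformly in the parameters, so that it can be iterated.

Section 2 fixes the class of densities and states the main theorem. Section 3 constructs the hat functions. Section 4 assembles the generator and completes the proof, and Section 5 contains applications.

## 2 Definable Families of Densities

The notion of a formula is made precise by o-minimal structures [11]. A *structure* is a collection of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. A function belongs to it if its graph does. The structure is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if each of its functions $\mathbb R\to\mathbb R$ grows at most polynomially at infinity.

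We fix a polynomially bounded o-minimal structure $\mathcal R$ that contains the restriction of exp to $[0,1]$. A set or function is called **definable** if it belongs to the structure generated by $\mathcal R$ and the unrestricted exponential function. A function with values in $[0,\infty]$ is definable if its finite part and the set where it is infinite are.

The main example is $\mathcal R=\mathbb R_{\mathrm{an}}$. It is generated by the *restricted analytic functions*, that is, the restrictions to compact boxes of functions analytic near the box. The definable functions are then those of $\mathbb R_{\mathrm{an},\exp}$. They include all formulas described in the introduction that contain no integral, for instance powers with variable exponent and trigonometric functions on bounded intervals. With the larger structure $\mathcal R$ of [14], the gamma function on $(0,\infty)$ is definable too.

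We use three known facts.

- **(F1)** The definable sets form an o-minimal structure. Every definable function is a finite composition of functions in $\mathcal R$, exp and log, where $\log t:=0$ for $t\le0$. This follows from [14, Theorem B], applied in a language that names all functions in $\mathcal R$. For $\mathcal R=\mathbb R_{\mathrm{an}}$, every definable function is computed by a bounded number of arithmetic operations, comparisons, and evaluations of exp, log and finitely many restricted analytic functions [12].
- **(F2)** In an o-minimal structure, derivatives, one-sided limits and infima of its functions belong to the structure. A function of one variable is $C^1$ outside a finite set, and a family of finite sets has bounded cardinality. The domain of any function splits into finitely many cells, on each of which the function agrees with a $C^1$ function of the structure defined on an open neighborhood of the cell [11, Chaps. 3 and 7].
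- **(F3)** (Wilkie's inequality [10].) Let $\Lambda$ be the field of all $\lambda$ such that $t\mapsto t^\lambda$ belongs to $\mathcal R$. Consider an elementary extension of $\mathcal R$ generated by $r$ elements. Take the multiplicative group of its positive elements modulo those lying between two positive real numbers. This group is a vector space over $\Lambda$ of dimension at most $r$.

Many densities involve integrals, such as Bessel functions or normalizing constants. We therefore let $\mathcal I$ be the smallest class of functions $g:\mathbb R^m\to[0,\infty)$, $m\geq 1$, that contains the nonnegative definable functions and is closed under the following operations:

- **(I1)** sums and products;
- **(I2)** substitution $g\mapsto g\circ\psi$ of a definable map $\psi$;
- **(I3)** reciprocals, with $1/0:=0$;
- **(I4)** integration over some of the variables, a divergent integral being replaced by 0.

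All these functions are Borel measurable. Other operations, such as exp, may not be applied to an integral.

A *program* works with real numbers and has finitely many real constants. It may use arithmetic operations, comparisons, exp, log, independent uniform random numbers and finitely many fixed functions in $\mathcal R$, each at unit cost. By (F1), any fixed definable function can be evaluated in bounded time. For $\mathcal R=\mathbb R_{\mathrm{an}}$ the auxiliary functions can be taken to be restricted analytic.

**Theorem 1** *Let $g:\mathbb R^p\times\mathbb R^d\to[0,\infty)$ belong to $\mathcal I$ and let $\varepsilon>0$. Put $Z(\theta)=\int g(\theta,x)\,dx$ and $\Theta=\{\theta:0<Z(\theta)<\infty\}$. There is a definable function $h$ with the following properties.*

*(a) $g\le h\le(1+\varepsilon)g$ everywhere.*

*(b) The function $A(\theta)=\int h(\theta,x)\,dx$ is definable. In particular, $\Theta$ is definable.*

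*(c) There is a definable map $\Phi$ such that, for $\theta\in\Theta$ and $U$ uniform on $(0,1)^d$, the point $\Phi(\theta,U)$ has density $h(\theta,\cdot)/A(\theta)$.*

*(d) There is a program that, on input $\theta\in\Theta$, returns a variate with density exactly $g(\theta,\cdot)/Z(\theta)$ by rejection from $h$. Its rejection constant is at most $1+\varepsilon$, and its total expected running time is bounded independently of $\theta$.*

*Remark 1* For $\mathcal R=\mathbb R_{\mathrm{an}}$ one cannot take $\varepsilon=0$. The density $e^{x^2}$ on $(0,\theta)$ is definable, but its integral is not [13].

## 3 Hat Functions with Definable Integrals

Let $f(\theta,x)$ be definable, with $x\in\mathbb R$. A prime denotes differentiation with respect to $x$. To make all expressions defined everywhere, we put $t/0=0$ and give a derivative the value 0 where it does not exist. Consider the recursion

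$$F_0=f,\qquad w_k=\frac{F_k'}{f},\qquad F_{k+1}=\frac{F_k}{w_k}. \tag{1}$$

We regard $F_k$ as a candidate for a primitive of $f$. Then $w_k$ is the factor by which its derivative misses $f$.

The first step is familiar. We have $F_1=f^2/f'$, and $w_1-1=1-ff''/f'^2$ is the local concavity of $f$, see [19]. If $f$ is nonconstant and $T_c$-linear, then $w_1=1+c$, and $F_1/(1+c)$ is an exact primitive unless $c=-1$. The difficult case is therefore that of small $w_1$, and then of small $w_2,w_3,\dots$. We show that this cannot persist.

### 3.1 Counting Scales

**Lemma 1** *Let $f:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable. There are an integer $r$ and a definable map $v:\mathbb R^{p+1}\to\mathbb R^r$ with the following property. If $u$ arises from $f$ by finitely many arithmetic operations and differentiations in $x$, then there is a function $\varphi$ in $\mathcal R$ such that $u(\theta,x)=\varphi(v(\theta,x))$ for every $\theta$ and all but finitely many $x$.*

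*Proof* By (F1) we can write $f=a(v)$ with $v=(\theta,x,e_1,\dots,e_s)$. Here $e_i$ is the exponential or the logarithm of $a_i(\theta,x,e_1,\dots,e_{i-1})$, and $a,a_1,\dots,a_s$ belong to $\mathcal R$. Let $r=p+1+s$. Call a function *represented* if it has the form stated in the lemma. Then $f$ is represented, and arithmetic operations preserve this property. It remains to treat derivatives.

For a function $\varphi$ in $\mathcal R$ choose cells as in (F2). On each cell let $\nabla\varphi$ be the gradient of the corresponding $C^1$ extension. This defines a map in $\mathcal R$. Outside a finite set of $x$, a definable curve $\gamma(x)$ is $C^1$ and stays locally in one cell. Hence, for all but finitely many $x$,

$$(\varphi\circ\gamma)'=\nabla\varphi(\gamma)\cdot\gamma'. \tag{2}$$

We have $\theta'=0$ and $x'=1$. Suppose the derivatives of all coordinates of $v$ preceding $e_i$ are represented. By (2), so is the derivative $a_i'$ of the argument of $e_i$. For an exponential we have $e_i'=e_ia_i'$. For a logarithm we have $e_i'=a_i'/a_i$ where $a_i>0$, and $e_i'=0$ at all but finitely many other points. So $e_i'$ is represented. By induction all coordinates of $v'$ are represented, and (2) with $\gamma=v(\theta,\cdot)$ finishes the proof. □

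The point is that $r$ does not grow with the number of differentiations.

**Lemma 2** *Let $n>r$ and let $\varphi_1,\dots,\varphi_n:\mathbb R^r\to\mathbb R$ belong to $\mathcal R$. There are a finite set $L\subset\mathbb R^n\setminus\{0\}$ and a constant $C$ such that, whenever all $\varphi_k(z)$ are nonzero,*

$$\Big|\sum_{k=1}^n\lambda_k\log|\varphi_k(z)|\Big|\le C\quad\text{for some }\lambda\in L .$$

*Proof* Suppose not. Consider the conditions $\varphi_k(z)\ne0$ for all $k$, together with

$$\prod_k|\varphi_k(z)|^{\lambda_k}\notin[e^{-C},e^{C}]\qquad(\lambda\in\Lambda^n\setminus\{0\},\ C\in\mathbb N).$$

Each is a condition in $\mathcal R$, and any finitely many of them have a common real solution. By the compactness theorem, all of them hold for some $r$-tuple $z$ in an elementary extension of $\mathcal R$. In the extension generated by $z$, the classes of $|\varphi_1(z)|,\dots,|\varphi_n(z)|$ are then linearly independent over $\Lambda$. This contradicts (F3). □

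### 3.2 One Variable

**Theorem 2** *Let $f:\mathbb R^p\times\mathbb R\to[0,\infty]$ be definable and let $\varepsilon>0$. There is a definable $h$ with $f\le h\le(1+\varepsilon)f$ everywhere such that*

$$H(\theta,x)=\int_{-\infty}^x h(\theta,s)\,ds,\qquad -\infty<x\le\infty,$$

*is definable.*

*Proof* Let $e^{2\eta}=1+\varepsilon$. A *partition* will mean a subdivision of $\mathbb R$ by a bounded number of breaking points that are definable functions of $\theta$. We construct a partition such that on each open subinterval either $f\equiv0$, or $f\equiv\infty$, or there is a definable function $G$, of class $C^1$ in $x$, with

$$e^{-\eta}f\le G'\le e^{\eta}f. \tag{3}$$

This suffices. Put $h=e^\eta G'$ on intervals of the third kind and $h=f$ elsewhere. Intervals of the first two kinds contribute 0 or $\infty$ to $H$. The others contribute $e^\eta$ times a difference of one-sided limits of the increasing function $G$. So $H$ is definable.

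*Choice of constants.* Apply (1) and Lemma 1 to $f$, with the value $\infty$ replaced by 0. Put $n=r+1$ and write $w_k=\varphi_k(v)$ for $1\le k\le n$. Take $L$ and $C$ from Lemma 2. For $\lambda\in L$ let $j(\lambda)$ be the index of its first nonzero entry. Choose $\delta\in(0,\tfrac12]$ such that

$$6\delta\sum_k|\lambda_k|\le|\lambda_{j(\lambda)}|\quad\text{for all }\lambda\in L. \tag{4}$$

Let $K=1/(1-e^{-\eta})$ and $\tau_i=\delta e^{i\eta}$, and choose $M$ with $\tau_M\ge K+1$. None of these constants depends on $\theta$.

*The partition.* By (F2) there is a partition such that on each open subinterval $f\equiv0$, $f\equiv\infty$, or $0<f<\infty$, and in the last case:

- $F_k$ and $w_k$ are $C^1$ for $0\le k\le n+1$;
- $w_k$ and $|w_k|-\tau_i$ have constant sign, possibly zero, for $0\le k\le n+1$ and $0\le i\le M$;
- $w_k=\varphi_k(v)$ for $1\le k\le n$.

Fix such an interval $I$ with $0<f<\infty$. Scan $k=0,1,\dots,n+1$ and stop as soon as $w_k\equiv0$, or $k\ge1$ and $|w_k|>\delta$. Put

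$$y_0=x,\qquad y_{k+1}=\log|F_k|.$$

Exactly one of the cases in Table 1 occurs, and which one is a definable condition on $\theta$.

**Table 1** Approximate primitives on $I$. In the first three cases $k$ is the index at which the scan stops. The numbers $y^*$ and $a$ are specified below

| Case | Condition | $G$ |
|---|---|---|
| 1 | $w_k\equiv0$ | $F_k\,y_k$ |
| 2 | $k\ge1$ and $\tau_{i-1}<\lvert w_k\rvert\le\tau_i$ for some $1\le i\le M$ | $\operatorname{sign}(w_k)\,F_k/\tau_i$ |
| 3 | $k\ge1$ and $\lvert w_k\rvert>\tau_M$ | $(y_{k-1}-y^*)\,F_{k-1}$ |
| 4 | the scan does not stop | $a\,y_n$, after further subdivision |

If $w_0,\dots,w_{k-1}$ have no zero on $I$, then $F_0,\dots,F_k$ have none, and (1) gives

$$F_k\,y_k'=f,\qquad y_{k+1}'=w_k\,y_k'. \tag{5}$$

In particular $y_k$ is strictly monotone. If also $w_k\ne0$ and $k\le n$, then $\log|w_k|=y_{k+1}-y_{k+2}$. Hence

$$(\log|w_k|)'=(1-w_{k+1})\,y_{k+1}',\qquad (1/w_k)'=(w_{k+1}-1)\,y_k'. \tag{6}$$

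*Case 1.* Here $F_k$ is constant on $I$, so $G'=f$ by (5).

*Case 2.* We have $G'=(|w_k|/\tau_i)f$, which gives (3).

*Case 3.* Regard $u=1/w_{k-1}$ as a function of $y=y_{k-1}$. By (6), $|du/dy|=|w_k-1|\ge K$. Since $u$ has no zero, $|u|$ is monotone in $y$ with slope at least $K$ in absolute value. Consider the end of $I$ towards which $|u|$ decreases. As $|u|$ stays positive, $y$ has a finite limit $y^*$ at this end, and $|u|\ge K|y-y^*|$ on $I$. The limit is definable in $\theta$. By (1) and (5),

$$G'=\big(1+(y-y^*)\,w_{k-1}\big)f,\qquad |(y-y^*)\,w_{k-1}|\le 1/K .$$

Since $1-1/K=e^{-\eta}$ and $1+1/K\le e^\eta$, we obtain (3).

*Case 4.* Now $w_0\ne0$ and $0<|w_k|\le\delta$ for $1\le k\le n+1$. We claim that the variation of $y_{n+1}$ on $I$ is bounded independently of $\theta$.

For $1\le k\le n$ put $D_k=|(\log|w_k|)'|$. By (6),

$$\tfrac12|y_{k+1}'|\le D_k\le\tfrac32|y_{k+1}'|.$$

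By (5), $|y_{k+1}'|\le\delta^{k-j}|y_{j+1}'|$ for $1\le j\le k\le n$. Thus $D_k\le3\delta D_j$ whenever $j<k$.

For $\lambda\in L$ let $\ell_\lambda=\sum_{k=1}^n\lambda_k\log|w_k|$ and $j=j(\lambda)$. By (4) the first nonzero term dominates the derivative:

$$|\ell_\lambda'|\ge\tfrac12|\lambda_j|D_j\ge\tfrac14|\lambda_j|\,|y_{n+1}'|>0 .$$

So $\ell_\lambda$ is strictly monotone. The set $\{x\in I:|\ell_\lambda|\le C\}$ is therefore an interval, and the integral of $|y_{n+1}'|$ over it is at most $8C/|\lambda_j|$. By Lemma 2 these sets cover $I$. Hence

$$\int_I|y_{n+1}'|\,dx\le B:=\sum_{\lambda\in L}\frac{8C}{|\lambda_{j(\lambda)}|},$$

which proves the claim.

Split $I$ at the points where $y_{n+1}-\inf_Iy_{n+1}$ is a multiple of $\eta$. As $y_{n+1}$ is strictly monotone, this adds at most $B/\eta$ definable breaking points. On each new interval $y_{n+1}=\log|F_n|$ varies by at most $\eta$. Let $a$ be the infimum of $|F_n|$ on that interval, taken with the sign of $F_n$. Then $G=a\,y_n$ satisfies $G'=(a/F_n)f$ by (5), and (3) follows. □

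*Remark 2* Steps beyond the first are needed. For $f=1/(x\log^2x)$ and $t=\log x$ we find $w_1=(2t+2)/(t+2)^2$, which tends to 0 as $x\to\infty$. The next step gives $F_2=-(t+2)/(2t(t+1))$ and $w_2\to\frac12$. So $2F_2$ is an approximate primitive in the tail.

### 3.3 Several Variables

The integral in Theorem 2 is again definable in all remaining variables. The theorem can therefore be applied repeatedly, and the result can be sampled by conditional inversion [24].

**Theorem 3** *Statements (a), (b) and (c) of Theorem 1 hold for every definable $g=f:\mathbb R^p\times\mathbb R^d\to[0,\infty)$.*

*Proof* Let $(1+\varepsilon')^d=1+\varepsilon$ and put $g_d=f$. For $j=d,\dots,1$ apply Theorem 2 with $\varepsilon'$ to the function $g_j(\theta,x_1,\dots,x_j)$ in the variable $x_j$. This yields definable functions $h_j$ and $H_j$, and we put

$$g_{j-1}(\theta,x_1,\dots,x_{j-1})=H_j(\theta,x_1,\dots,x_{j-1},\infty).$$

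Let $f_j$ be the integral of $f$ over $x_{j+1},\dots,x_d$. By Tonelli's theorem and induction,

$$f_j\le g_j\le(1+\varepsilon')^{d-j}f_j. \tag{7}$$

Put $A=g_0$. Then $\Theta=\{0<A<\infty\}$. For $\theta\notin\Theta$ take $h=f$. Its integral is then equal to $A(\theta)\in\{0,\infty\}$.

For $\theta\in\Theta$ let $E$ be the set of $x$ with $0<g_j<\infty$ for all $1\le j\le d$. Define

$$h=f\prod_{j=1}^d\frac{h_j}{g_j}\ \text{ on }E,\qquad h=f\ \text{ outside }E .$$

This function is definable and satisfies (a). Let $\Phi(\theta,U)=(X_1,\dots,X_d)$, where successively

$$X_j=\inf\{s:H_j(\theta,X_1,\dots,X_{j-1},s)\ge U_j\,g_{j-1}(\theta,X_1,\dots,X_{j-1})\}. \tag{8}$$

We set $X_j=0$ if the infimum is not finite. The map $\Phi$ is definable.

Whenever $0<g_{j-1}<\infty$ at the earlier coordinates, $X_j$ has conditional density $h_j/g_{j-1}$. Then $h_j$, and hence $g_j$, is almost surely positive and finite at the new point. By induction $X\in E$ almost surely, and on $E$ the density of $X$ is

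$$\prod_{j=1}^d\frac{h_j}{g_{j-1}}=\frac{f}{g_0}\prod_{j=1}^d\frac{h_j}{g_j}=\frac hA .$$

By (7), the integral of $f$ over $\{g_j=0\}$ vanishes, and $\{g_j=\infty\}$ is a null set because $Z(\theta)<\infty$. So $h=f=0$ almost everywhere outside $E$. Thus $h/A$ is the density of $X$ on all of $\mathbb R^d$. This proves (c), and also $\int h\,dx=A$, which is (b). □

## 4 The Algorithm

For a definable density, Theorem 3 already gives the generator. A general member of $\mathcal I$ cannot be evaluated by a program, so we replace its evaluation by a random experiment.

An *$\eta$-enclosure* of $g$ consists of a definable function $\hat g$ with $e^{-\eta}\hat g\le g\le\hat g$ everywhere, together with a *coin*. The coin is a program that, for every $z$ with $g(z)>0$, reports success with probability $g(z)/\hat g(z)$. Its expected running time must be bounded in $z$.

For reciprocals we use Huber's linear Bernoulli factory [20]. Given constants $\kappa>1$ and $\sigma\in(0,1)$, it turns tosses of a coin with unknown success probability $q\le(1-\sigma)/\kappa$ into one toss with success probability $\kappa q$. The expected number of tosses is at most $9.5\,\kappa/\sigma$, and the procedure spends bounded expected time per toss.

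**Lemma 3** *Every $g\in\mathcal I$ has an $\eta$-enclosure for every $\eta>0$.*

*Proof* We use induction on the construction of $g$. If $g$ is definable, take $\hat g=g$ and a coin that always succeeds. In each further step we start from $\eta$-enclosures and obtain a $2\eta$-enclosure. This is enough, since $\eta$ is arbitrary.

(I1) For a product take $\hat g_1\hat g_2$ and require both coins to succeed. For a sum take $\hat g_1+\hat g_2$ and toss the $i$th coin with probability $\hat g_i/(\hat g_1+\hat g_2)$.

(I2) For $g=g_1\circ\psi$ take $\hat g_1\circ\psi$ and toss the coin of $g_1$ at $\psi(z)$.

(I3) Let $g=1/g_1$ and $b=e^{-2\eta}$, and take $\hat g=1/(b\hat g_1)$. Where $g_1=0$, both $g$ and $\hat g$ vanish. Elsewhere $\pi=g_1/\hat g_1$ lies in $[e^{-\eta},1]$, so $g/\hat g=b/\pi$ lies in $[e^{-2\eta},e^{-\eta}]$.

With $\kappa=1/(1-b)$ we have

$$\kappa(1-\pi)\le\frac{1}{1+e^{-\eta}}<1 .$$

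The factory, applied to the failures of the coin of $g_1$, thus provides a coin with success probability $\kappa(1-\pi)$. Repeat the following round. With probability $b$, stop with success. Otherwise toss the new coin, and stop with failure if it fails. The overall success probability $s$ satisfies $s=b+(1-\pi)s$, so $s=b/\pi$. The expected number of rounds is at most $1/b$. By Wald's identity the expected time is bounded.

(I4) Let $g(z)$ be the integral of $g_1(z,\cdot)$. Apply Theorem 3 to $\hat g_1$ with $1+\varepsilon=e^\eta$, obtaining $h$, $A$ and $\Phi$. Then $g_1\le h\le e^{2\eta}g_1$. In particular, the integral diverges exactly where $A=\infty$. Put $\hat g=0$ there and $\hat g=A$ elsewhere.

For the coin, draw $X=\Phi(z,U)$. Report failure with probability $1-\hat g_1(z,X)/h(z,X)$, and otherwise toss the coin of $g_1$ at $(z,X)$. The success probability is

$$\int\frac hA\cdot\frac{\hat g_1}{h}\cdot\frac{g_1}{\hat g_1}\,dx=\frac{g(z)}{A(z)} .\qquad\square$$

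Now let $e^{2\eta}=1+\varepsilon$. Take an $\eta$-enclosure $\hat g$ of $g$ and apply Theorem 3 to $\hat g$ with the factor $e^\eta$. This is done once for the whole family. Algorithm 1 is the resulting generator.

**Algorithm 1** Generator for the varying parameter case

```
Input:  Parameter θ ∈ Θ.
Output: Variate X with density g(θ,·)/Z(θ).

1  loop
2      for j = 1, ..., d do
3          Draw a uniform U_j and compute X_j by (8).
4      Draw a uniform V.
5      if V·h(θ,X) ≤ ĝ(θ,X) then
6          Toss the coin of g at (θ,X).
7          if it succeeds then return X.
```

*Proof of Theorem 1* We have $g\le\hat g\le h\le e^{2\eta}g$, which is (a). Statements (b) and (c) follow from Theorem 3, since $g$ and $\hat g$ give the same set $\Theta$.

In Algorithm 1 the proposal has density $h/A$ and is accepted with probability $(\hat g/h)(g/\hat g)=g/h$. So the output has density $g/Z$, and the expected number of rounds is $A/Z\le1+\varepsilon$. A round evaluates finitely many fixed definable functions and tosses at most one coin. Its expected time is bounded in $\theta$ by (F1) and Lemma 3. Wald's identity gives (d). □

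The bound in (a) is two-sided and holds at every point. This allows us to remove the loop when the normalized density is available. We use the acceptance-complement method of Kronmal and Peterson [21]. Devroye [8] recently obtained a bounded worst-case time in this way for univariate log-concave densities with known mode.

**Corollary 1** *In the setting of Theorem 1, suppose that an external routine evaluates $g(\theta,x)/Z(\theta)$. Then an exact variate can be generated with one call of this routine, $2d+1$ uniform random numbers, and a number of further operations that is bounded in the worst case, independently of $\theta$.*

*Proof* Take $\varepsilon=\frac12$ and write $\bar g=g/Z$ and $\bar h=h/A$. Then $\frac23\bar h\le\bar g\le\frac32\bar h$. Draw independent $X$ and $Y$ with density $\bar h$ by means of $\Phi$. Return $X$ with probability $\bar g(X)/\bar h(X)-\frac12$, and $Y$ otherwise. The first alternative has total probability $\frac12$. So the output has density $(\bar g-\frac12\bar h)+\frac12\bar h=\bar g$. □

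## 5 Applications

To apply Theorem 1 it is enough to write down the density. No mode, inflection point or tail bound has to be supplied. In this section $\mathcal R=\mathbb R_{\mathrm{an}}$, and the constants may depend on the dimension and on the length of the formula.

### 5.1 Generalized Hyperbolic Distribution

In the parametrization of [18], the density is proportional to

$$g(\theta,x)=\int_0^\infty s^{\lambda-3/2}\exp\Big(\beta(x-\mu)-\frac{\delta^2+(x-\mu)^2}{2s}-\frac{\alpha^2s}{2}\Big)\,ds ,$$

where $\theta=(\lambda,\alpha,\beta,\delta,\mu)$. The integrand is definable jointly in all variables, so $g\in\mathcal I$. The same holds after multiplication by the indicator of an interval whose endpoints are further parameters. Hence one generator is uniformly fast over all five parameters and all truncation intervals. It never computes the integral.

The normalized density $g(\theta,x)/Z(\theta)$ also belongs to $\mathcal I$. So does the posterior density of $\theta$ for a fixed number of observations and a definable prior. We may regard the data as parameters and $\theta$ as the variable. Then Theorem 1 gives exact posterior samples in bounded expected time, uniformly over all data for which the posterior is proper.

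### 5.2 Truncated Distributions

Any definable family of regions can be used for truncation, because its indicator function is definable. For fixed $d$ and $m$, for example, there is a uniformly fast generator for the $d$-variate normal or $t$ distribution restricted to a polyhedron with at most $m$ facets. The bound is uniform in the location, the scale matrix, the degrees of freedom and the polyhedron, however small its probability is. The regions need not be convex or connected. One may equally use sets given by a fixed number of polynomial inequalities of fixed degree with arbitrary coefficients.

### 5.3 Watson and Fisher–Bingham Distributions

The Fisher–Bingham density on the unit sphere in $\mathbb R^d$ is proportional to $\exp(b^\top x+x^\top Bx)$. The Watson distribution is the case where $b=0$ and $B$ has rank at most one. Stereographic projection is semialgebraic and has a semialgebraic Jacobian. It therefore turns this family into a definable family on $\mathbb R^{d-1}$. For each fixed $d$ we obtain a generator that is uniformly fast in $b$ and $B$, also under truncation to an arbitrary spherical cap.

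### 5.4 Normalizing Constants

Theorem 1(b) computes any of the normalizing constants above within a factor $1+\varepsilon$ in a bounded number of operations. It also describes their asymptotic behavior.

**Corollary 2** *Let $g\in\mathcal I$ be a function of one variable that is positive for large $t$. Then there is a definable function $G$ with $g(t)/G(t)\to1$ as $t\to\infty$.*

*Proof* Let $\hat g_\eta$ be the function of an $\eta$-enclosure. The quotient $\hat g_\eta/\hat g_1$ is definable, and for large $t$ it is bounded away from 0 and $\infty$. By o-minimality it has a positive finite limit. Hence the upper and lower limits of $g/\hat g_1$ are positive and finite, and their ratio is at most $e^\eta$. As $\eta$ is arbitrary, $g/\hat g_1$ has a positive finite limit $c$. Take $G=c\,\hat g_1$. □

This applies to Laplace integrals $\int e^{-tV(x)}\varphi(x)\,dx$ with definable $V$ and $\varphi\ge0$, provided they are positive and finite for large $t$. The phase need not be analytic and the domain need not be compact.

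## 6 Conclusions

In fixed dimension, every family in the class $\mathcal I$ has an exact and uniformly fast rejection algorithm, provided that finitely many auxiliary functions from $\mathcal R$ may be evaluated at unit cost. The reason is that nonnegative definable functions can be integrated up to a factor $1+\varepsilon$ without leaving the class. Truncation, marginalization and division by normalizing constants therefore preserve the existence of such a generator within $\mathcal I$.

The theorem gives no explicit bound on the size of the program or on its growth with the dimension. It does not address rounding errors, and we do not claim that the auxiliary functions can be omitted. Explicit bounds for restricted classes of formulas would be the next step towards an implementation.
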